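\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\newcommand{\M}{\mathbb{M}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}
\title{The Quantum P\'olya Urn: Sanov Theorem, Quantum P\'olya Divergence and Sampling without Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Sanov Theorem is proved for a P\'olya Eggenberger urn whose colors
are finite-dimensional, possibly non-commuting, quantum states. The
rate function is given by an obstacle problem for plurisubharmonic
functions of one matrix, with no limit over the number of copies. The
theorem holds for arbitrary colors if no color comes near exhaustion,
and for invertible colors at every sampling fraction without
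replacement. In these regimes, when balls are withdrawn, the rate is a
supremum of penalized Umegaki relative entropies over \emph{curves} of
urn compositions, and its first order finite population correction is
found in closed form. Constant curves, which suffice classically, can
give a wrong exponent. The proof also shows that, under the
Brand\~ao Plenio axioms, the regularized fidelity, known on all states,
determines the regularized relative entropy.
\end{abstract}

\section{Introduction}

An urn holds $N$ balls, a fraction $q_i(n)$ of which have color $i$,
$i=1,\dots,m$. In P\'olya Eggenberger (PE) sampling, each of $n$ draws
changes the number of balls of the drawn color by $c\in\mathbb Z$.
Throughout, $q(n)\to q$ with all $q_i>0$, and $cn/N\to b\in\mathbb R$.
Let $\mathcal P$ be the simplex of probability vectors on the colors,
and let $\pi_n(p)$ be the probability that the sample has type $p$.
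Grendar and Niven \cite{GN} showed that the large deviations of the
type are governed by the P\'olya divergence, which can be written as
\begin{equation}\label{eq:Ib}
I_b(p)\triangleq-H(p)-\sum_{i=1}^m\int_0^{p_i}\log(q_i+bx)\,dx
+\int_0^1\log(1+bx)\,dx
\end{equation}
if $q+bp\ge0$, and $I_b(p)\triangleq\infty$ otherwise. Here $H$ is the
Shannon entropy, and $b$ is the parameter $\beta c$ of their divergence.
Their thesis is that the sampling scheme decides which relative entropy
is the right one, and one of their applications is to quantum particles.

The colors in \cite{GN} are perfectly distinguishable. Suppose instead
that a ball of color $i$ is a quantum system in the state $\rho_i$, a
density matrix on $\mathbb C^d$. Put
$\rho_\theta\triangleq\sum_i\theta_i\rho_i$. We take $\mathbb C^d$ to be
the span of the supports of the $\rho_i$, so that $\rho_q$ is
invertible. The sample is in the state
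\begin{equation}\label{eq:omega}
\omega_n\triangleq\sum_p\pi_n(p)\,\Omega_{n,p},
\end{equation}
where $\Omega_{n,p}$ is the average of
$\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$ over the sequences of type $p$.

The type can no longer be observed. As in the quantum Sanov Theorem for
{\it iid} sources \cite{Bj}, the event that the sample looks like a
member of a set $\Pi$ of states is replaced by a test $0\le T\le1$ that
accepts those members. For $\epsilon\in(0,1)$ let
\begin{equation}\label{eq:Pn}
P_n(\Pi,\epsilon)\triangleq\min\{\Tr T\omega_n:\ 0\le T\le 1,\
\Tr T\tau^{\otimes n}\ge1-\epsilon\ \text{for all }\tau\in\Pi\}.
\end{equation}
For {\it iid} sampling the exponent of $P_n$ is given by the Umegaki
relative entropy $D(\tau\|\sigma)\triangleq\Tr\tau(\log\tau-\log\sigma)$,
with $\sigma=\rho_q$. The same symbol $D$ will denote the Kullback
Leibler divergence. For correlated sources, the general theorems
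\cite{BP,HY,La,LRT} express such exponents as limits of $n$-copy relative
entropies, and the limit cannot simply be dropped \cite{BBH,BRT}.

The aim of this work is to evaluate the exponent. Two regimes of PE
sampling are treated:
\begin{itemize}
\item[(P1)] $b>-\min_iq_i$, and the colors are arbitrary.
\item[(P2)] $c=-1$, $n\le N$, $b\in[-1,0)$, and all $\rho_i$ are invertible.
\end{itemize}
The bound in (P1) is the non-exhaustion condition of \cite{GN}, without
its endpoint. Regime (P2) includes drawing the whole urn in random order.
Theorem~\ref{thm:sanov} gives the exponent in both regimes, and for a
class of other exchangeable schemes. Theorem~\ref{thm:wor} makes it
explicit for $b<0$, where the draws are negatively correlated and their
law is not a mixture of {\it iid} laws. Theorem~\ref{thm:fpc} gives the
finite population correction.

\section{Quantum P\'olya divergence}

An exchangeable scheme with type probabilities $\pi_n$, together with
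its colors, is called \emph{regular} if there is a convex lower
semicontinuous $I:\mathcal P\to[0,\infty]$ for which one of the
following holds:
\begin{itemize}
\item[(A)] $I$ is finite and continuous, and
$\frac1n\log\pi_n(p)+I(p)\to0$ uniformly over $n$-types.
\item[(B)] All $\rho_i$ are invertible, and the type satisfies the large
deviation principle with rate function $I$.
\end{itemize}
PE sampling is regular, with $I=I_b$, in both regimes. Indeed, with
$b_n=cn/N$,
$$
\pi_n(p)=\frac{n!}{\prod_i(np_i)!}\,
\frac{\prod_i\prod_{0\le j<np_i}(q_i(n)+b_nj/n)}{\prod_{0\le j<n}(1+b_nj/n)}.
$$
Under (P1) the factors in the last quotient stay away from $0$ and
$\infty$, so Stirling's formula and Riemann sums give (A). Under (P2),
condition (B) is the Sanov Theorem for sampling without replacement
\cite[Sect.~7.2]{DZ} if $b>-1$. For $b=-1$ it holds because all possible
types tend to $q$.

Let $\M$ be the space of complex $d\times d$ matrices. Schatten norms are
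written $\|\cdot\|_u$, and $\|\cdot\|\triangleq\|\cdot\|_2$. The fidelity
of positive semidefinite operators is
$F(B,C)\triangleq\|B^{1/2}C^{1/2}\|_1^2$, so that
$F(KK^*,LL^*)=\|K^*L\|_1^2$. We use the following standard facts
\cite{Wa,Bh}. The fidelity is multiplicative on tensor products and
increasing in each argument, and it does not decrease under a channel.
Its square root is subadditive in each argument. Finally,
$F(B,C)=\inf_{A>0}\Tr(BA^{-1})\Tr(CA)$ (Alberti's formula).

From now on $\theta$ denotes a strictly positive probability vector. For
$X\in\M\setminus\{0\}$ put
\begin{align}
\varphi(X,p)&\triangleq\inf_\theta\Big\{\log\|\rho_\theta^{1/2}X\|_1^2+D(p\|\theta)\Big\}
=\inf_{A>0}\Big\{\log\Tr X^*A^{-1}X+\sum_ip_i\log\Tr\rho_iA\Big\},\label{eq:phi}\\
\Lambda(X)&\triangleq\max_{p\in\mathcal P}\{\varphi(X,p)-I(p)\},\qquad
\Lambda(0)\triangleq-\infty.\label{eq:Lambda}
\end{align}
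The two forms of $\varphi$ agree by Alberti's formula and the identity
$\inf_\theta\{\log\sum_i\theta_ia_i+D(p\|\theta)\}=\sum_ip_i\log a_i$,
valid for $a_i>0$.

Call a function $\Lambda$ on $\M$ \emph{admissible} if it is finite and
continuous off the origin, $\Lambda(X)\le\log\|X\|^2$, and
$\Lambda(zX)=\Lambda(X)+\log|z|^2$ for $z\in\mathbb C$. In
Sect.~\ref{sec:reduction} we show that (\ref{eq:Lambda}) is admissible
for every regular scheme.

Recall that a function is plurisubharmonic (psh) if it is upper
semicontinuous and subharmonic (or identically $-\infty$) on every
complex line. For admissible $\Lambda$ and $r\in\mathbb R$, let
$$
W_r(X)\triangleq\min\{\log\|X\|^2,\ \Lambda(X)+r\},
$$
and let $V_r$ be the largest psh function on $\M$ with $V_r\le W_r$. For
a state $\tau$ define
\begin{equation}\label{eq:Q}
Q(\tau)\triangleq\inf\{r:\ V_r(\tau^{1/2})=0\}.
\end{equation}
When $\Lambda$ comes from $I=I_b$ we write $Q_b$ and call it the
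\emph{quantum P\'olya divergence}. For any admissible $\Lambda$ the
following properties hold.

1) Homogeneity. $V_r$ exists, and $V_r(zX)=V_r(X)+\log|z|^2$.

2) Bounds and semicontinuity. $0\le Q\le-\min_{\|X\|=1}\Lambda(X)$. One
has $V_r(\tau^{1/2})=0$ for $r\ge Q(\tau)$, and $V_r(\tau^{1/2})<0$ for
$r<Q(\tau)$. The function $Q$ is lower semicontinuous.

3) Convex program. $Q(\tau)=\min_v\sup_{X\ne0}\{v(X)-\Lambda(X)\}$, where
$v$ runs over the psh functions with $v(X)\le\log\|X\|^2$ and
$v(\tau^{1/2})=0$.

4) Disc formula. $V_r(Y)=\inf\int_{\mathbb T}W_r(X(\zeta))$, where
$X(\cdot)$ runs over the $\M$-valued maps that are holomorphic near the
closed unit disc and have $X(0)=Y$. Integrals over the unit circle
$\mathbb T$ always refer to normalized arc length.

\begin{IEEEproof}
The obstacle $W_r$ is upper semicontinuous and has the psh minorant
$\log\|X\|^2-C$, for large $C$. Hence the upper regularization of the
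supremum of all psh minorants is again a psh minorant, and it is $V_r$.
For $z\neq0$ the function $V_r(zX)-\log|z|^2$ is also one, which gives 1).
Likewise $V_r\le V_{r+\delta}\le V_r+\delta$ for $\delta>0$. So
$V_r(\tau^{1/2})$ is continuous and non-decreasing in $r$. It is at most
$\min\{0,r\}$, and it is $0$ when $W_r=\log\|X\|^2$. The set
$\{Q\le r\}=\{\tau:V_r(\tau^{1/2})\ge0\}$ is closed. This proves 2), and
3) restates (\ref{eq:Q}). Property 4) is Poletsky's theorem \cite{Po}: the
largest psh minorant of an upper semicontinuous function on $\mathbb C^k$
is the infimum of its boundary averages over analytic discs with a given
center.
\end{IEEEproof}

\section{Sanov Theorem for Quantum P\'olya Sampling}

\begin{thm}[Quantum P\'olya Sanov Thm.]\label{thm:sanov}
Consider a regular scheme, for instance PE sampling under (P1) or (P2).
Then the function (\ref{eq:Lambda}) is admissible, and for every
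non-empty set $\Pi$ of states and every $\epsilon\in(0,1)$,
\begin{equation}\label{eq:sanov}
\lim_{n\to\infty}\frac1n\log P_n(\Pi,\epsilon)=-\min_{\tau\in\overline\Pi}Q(\tau).
\end{equation}
\end{thm}

Comparison with the quantum Stein lemma \cite{HP,ON} gives
$Q_0(\tau)=D(\tau\|\rho_q)$. If the colors are orthogonal pure states and
(P1) holds, testing $\rho_p^{\otimes n}$ against $\omega_n$ is a classical
problem, and $Q_b(\rho_p)=I_b(p)$. Thus $Q_b$ extends both the Umegaki
and the P\'olya divergence.

Theorem~\ref{thm:sanov} will be deduced from a statement about sets of
alternatives. A \emph{stable family} is a sequence of compact convex sets
$\mathcal F_n$ of positive semidefinite operators on
$(\mathbb C^d)^{\otimes n}$, of trace at most one, such that
$\mathcal F_n$ is closed under permutations of the factors,
$\mathcal F_n\otimes\mathcal F_k\subseteq\mathcal F_{n+k}$, and some
element of $\mathcal F_1$ is at least $\kappa1$, where $0<\kappa\le 1$.
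Its regularized log-fidelity is
\begin{equation}\label{eq:LF}
\Lambda_{\mathcal F}(X)\triangleq\sup_n\frac1n\log\max_{\omega\in\mathcal F_n}
F\big((XX^*)^{\otimes n},\omega\big).
\end{equation}
By superadditivity the supremum is a limit. On the unit sphere
$\Lambda_{\mathcal F}$ is lower semicontinuous and takes values in
$[\log\kappa,0]$. So it is admissible as soon as it is upper
semicontinuous there.

\begin{thm}\label{thm:stable}
Let $(\mathcal F_n)$ be a stable family for which
$\Lambda=\Lambda_{\mathcal F}$ is continuous off the origin. Define $Q$
by (\ref{eq:Q}), and define $P_n$ by (\ref{eq:Pn}) with
$\max_{\omega\in\mathcal F_n}\Tr T\omega$ in place of $\Tr T\omega_n$.
Then (\ref{eq:sanov}) holds for every non-empty $\Pi$ and every
$\epsilon\in(0,1)$.
\end{thm}

\subsection{Three lemmas on polynomials}

In this subsection and the next, the assumptions of
Theorem~\ref{thm:stable} are in force. Let $\Sym$ be the channel that
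averages over permutations of the tensor factors, and call an operator
invariant if $\Sym$ fixes it. Let $\mathcal H_n$ be the space of
holomorphic homogeneous polynomials of degree $n$ on $\M$. Each
$f\in\mathcal H_n$ has the form
$$
f(X)=\Tr K_f^*X^{\otimes n}
$$
with a unique invariant $K_f$, and $K_{fg}=\Sym(K_f\otimes K_g)$. Put
$$
\|f\|\triangleq\|K_f\|,\qquad
\gamma(f)\triangleq\min\{\lambda\ge0:\ K_fK_f^*\le\lambda^2\omega
\text{ for some }\omega\in\mathcal F_n\},
$$
and let $\gamma$ be the modulus on constants. Then
$\|f\|\le\gamma(f)\le\kappa^{-n/2}\|f\|$. Convexity of $\mathcal F_n$ and
the inequality
$(K+L)(K+L)^*\le(\lambda+\mu)(KK^*/\lambda+LL^*/\mu)$ show that $\gamma$
is a norm. The inequality $\Sym(K)\Sym(K)^*\le\Sym(KK^*)$ shows that
$$
\gamma(fg)\le\gamma(f)\gamma(g).
$$
Since $|f(X)|^2\le F(K_fK_f^*,(XX^*)^{\otimes n})$,
\begin{equation}\label{eq:eval}
|f(X)|^2\le\|f\|^2\|X\|^{2n},\qquad |f(X)|^2\le\gamma(f)^2e^{n\Lambda(X)}.
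\end{equation}
Conversely, for invariant $B\ge0$ and any $X$ there is
$f\in\mathcal H_n$ with
\begin{equation}\label{eq:uhl}
K_fK_f^*\le B,\qquad|f(X)|^2=F\big(B,(XX^*)^{\otimes n}\big).
\end{equation}
Namely, take $K_f=B^{1/2}U$, where $U$ is the partial isometry in the
polar decomposition of $B^{1/2}X^{\otimes n}$; it is invariant. The
maximum in (\ref{eq:LF}) is attained at an invariant $\omega$, so
\begin{equation}\label{eq:dual}
e^{\Lambda(X)/2}=\sup\{|f(X)|^{1/n}:\ n\ge1,\ f\in\mathcal H_n,\ \gamma(f)\le1\}.
\end{equation}

The first lemma turns a pointwise bound on a polynomial into an operator
inequality for its powers.

\begin{lem}\label{lem:gelfand}
Let $f\in\mathcal H_a$, $a\geq1$, and suppose that
$|f|^2\le e^{a(\Lambda+r)}$ on $\M$. Then
$\lim_k\gamma(f^k)^{2/k}\le e^{ar}$.
\end{lem}

\begin{IEEEproof}
Give a polynomial with homogeneous parts $g_n$ the norm
$\sum_n\gamma(g_n)$. The completion is a commutative unital Banach
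algebra. By Gelfand's formula, $\lim_k\gamma(f^k)^{1/k}$ is the largest
value of $|\chi(f)|$ over its characters $\chi$. On polynomials, a
character is evaluation at some $X\in\M$. Characters have norm one, so
$\Lambda(X)\le0$ by (\ref{eq:dual}). Hence $|\chi(f)|^2\le e^{ar}$.
\end{IEEEproof}

In the next two lemmas $X_0\in\M$ has $\|X_0\|=1$, and
$\ell(X)\triangleq\Tr X_0^*X$. Note that $K_{\ell^n}=X_0^{\otimes n}$.

\begin{lem}\label{lem:peak}
Let $V_r(X_0)=0$ and $\delta>0$. There are $a\ge1$ and
$f\in\mathcal H_a$ such that $f(X_0)=1$ and, for all $X$,
$$
|f(X)|\le\|X\|^a,\qquad|f(X)|^2\le e^{a(\Lambda(X)+r+\delta)}.
$$
\end{lem}

\begin{IEEEproof}
The set $\mathcal K=\{W_r\le0\}$ is a compact neighborhood of $0$,
invariant under scalars of modulus one. Fix an integer $j\ge1$ and put
$Y=e^{1/j^2}X_0$. Then $V_r\le0$ on $\mathcal K$, while $V_r(Y)>0$. The
psh hull of a compact subset of $\mathbb C^k$ equals its polynomial hull
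\cite[Thm.~4.3.4]{Ho}. So some polynomial $R$ has
$|R(Y)|>\max_{\mathcal K}|R|$. The power $R^k$ has at most $k\deg R+1$
homogeneous parts, and by Cauchy's estimate each is bounded on
$\mathcal K$ by $\max_{\mathcal K}|R|^k$. For large $k$ one of them, say
$g\in\mathcal H_l$, therefore has $|g(Y)|>\max_{\mathcal K}|g|$, and
necessarily $l\ge1$. Normalize $\max_{\mathcal K}|g|=1$. By homogeneity,
$$
|g|^2\le e^{lW_r}\ \text{on }\M,\qquad|g(X_0)|>e^{-l/j^2}.
$$

It remains to move the peak to $X_0$. The polynomial $g_1=g^j\ell^{\,l}$
has degree $a=l(j+1)$. On the unit sphere $|g_1|\le|\ell|^l$, and
$|g_1(X_0)|\ge e^{-l/j}$. Let $X_1$ maximize $|g_1|$ on the sphere, with
its phase chosen so that $\ell(X_1)>0$. Then $\ell(X_1)\ge e^{-1/j}$, so
$\|X_1-X_0\|^2\le2/j$. A rotation in the span of $X_0$ and $X_1$ gives a
unitary map $U$ of $\M$ with $UX_0=X_1$ and
$\|UX-X\|\le\sqrt{2/j}\,\|X\|$ for all $X$. Put
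$f=(g_1\circ U)/g_1(X_1)$. Then $f(X_0)=1$, and on the sphere $|f|\le1$ and
$$
\frac1a\log|f(X)|^2\le\frac j{j+1}W_r(UX)+\frac2{j(j+1)}.
$$
As $W_r$ is bounded and uniformly continuous on the sphere, the right
side is at most $W_r(X)+\delta$ when $j$ is large.
\end{IEEEproof}

Normalized powers of such an $f$ concentrate at $X_0$, but they need not
approach the powers of $\ell$ in norm. Finite linear combinations correct
this.

\begin{lem}\label{lem:fock}
Let $f\in\mathcal H_a$, $a\ge1$, satisfy $f(X_0)=1$ and
$|f(X)|\le\|X\|^a$. For $t\in[0,1)$ put
$g_{t,n}\triangleq f^k\ell^{\,n-ak}\in\mathcal H_n$, where
$k=\lfloor tn/a\rfloor$. For all $\eta,\delta\in(0,1)$ there are finitely
many $t_j\in(1-\eta,1)$ and $c_j\in\mathbb C$, not depending on $n$, such
that
$$
\lim_{n\to\infty}\Big\|\ell^n-\sum_jc_jg_{t_j,n}\Big\|<\delta.
$$
\end{lem}

\begin{IEEEproof}
Identify $X_0^\perp$ with $\mathbb C^{d'}$, $d'=d^2-1$. For
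$g\in\mathcal H_n$,
\begin{equation}\label{eq:norm}
\|g\|^2=\frac{(n+d')!}{n!\,\pi^{d'}}\int_{\mathbb C^{d'}}
\frac{|g(X_0+z)|^2}{(1+|z|^2)^{n+d'+1}}\,dz,
\end{equation}
as one checks on monomials, which are orthogonal for both sides. The bound
$|f(X_0+z)|^2\le(1+|z|^2)^a$ forces
$$
f(X_0+z)=1+aB(z)+O(|z|^3),
$$
where $B$ is a holomorphic quadratic form with $2\re B(z)\le|z|^2$.
Changing the phase of $z$ gives $|B(z)|\le|z|^2/2$.

Substitute $z=u/\sqrt n$ in (\ref{eq:norm}). Pointwise,
$g_{t,n}(X_0+u/\sqrt n)\to e^{tB(u)}$. For a fixed combination of the
$g_{t,n}$ with all $t\le t_*<1$, the integrand is at most a constant times
$(1+|u|^2/n)^{-(1-t_*)n}$. This decreases in $n$ and is integrable for
large $n$. Since $\ell^n=g_{0,n}$, dominated convergence gives
$$
\Big\|\ell^n-\sum_jc_jg_{t_j,n}\Big\|\longrightarrow
\Big\|1-\sum_jc_je^{t_jB}\Big\|_{L^2},
$$
where $L^2$ refers to the measure $\pi^{-d'}e^{-|u|^2}du$. By the bound on
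$B$, the map $t\mapsto e^{tB}$ is holomorphic from the disc $|t|<1$ into
$L^2$. A vector orthogonal to $e^{tB}$ for all $t\in(1-\eta,1)$ is
therefore orthogonal to $e^{0\cdot B}=1$. So $1$ lies in the closed span
of these functions.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:stable}}

The constraint in (\ref{eq:Pn}) is the same for $\Pi$ and $\overline\Pi$,
so let $\Pi$ be closed.

{\it Lower bound on $P_n$.} Let $\tau\in\Pi$, $X_0=\tau^{1/2}$ and
$r=Q(\tau)\ge0$, so that $V_r(X_0)=0$. Fix $\eta\in(0,1)$ and
$0<\delta<\sqrt{1-\epsilon}$. Take $f$ from Lemma~\ref{lem:peak}, and
$g_n=\sum_jc_jg_{t_j,n}$ from Lemma~\ref{lem:fock}. By
Lemma~\ref{lem:gelfand} and $\gamma(\ell)^2\le1/\kappa$,
$$
\limsup_n\frac1n\log\gamma(g_n)^2\le r+\delta+\eta\log(1/\kappa).
$$
Let $T$ be feasible, so that
$\|T^{1/2}X_0^{\otimes n}\|\ge\sqrt{1-\epsilon}$. For large $n$ we have
$\|K_{g_n}-X_0^{\otimes n}\|<\delta$, and hence
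$$
\big(\sqrt{1-\epsilon}-\delta\big)^2\le\Tr TK_{g_n}K_{g_n}^*
\le\gamma(g_n)^2\max_{\omega\in\mathcal F_n}\Tr T\omega.
$$
Letting $\delta,\eta\to0$ gives
$\liminf_n\frac1n\log P_n\ge-Q(\tau)$.

{\it Upper bound on $P_n$.} Let $r<\min_\Pi Q$. By Property 2 and upper
semicontinuity of $V_r$, there is $\lambda>0$ with
$V_r(\tau^{1/2})\le-2\lambda$ on $\Pi$. Suppose that $B\ge0$ is invariant,
$\Tr B\le1$, and $B\le e^{nr}\omega$ for some $\omega\in\mathcal F_n$.
By (\ref{eq:eval}), any $f$ with $K_fK_f^*\le B$ gives a psh minorant
$\frac1n\log|f|^2$ of $W_r$. So (\ref{eq:uhl}) implies
\begin{equation}\label{eq:smallF}
F(B,\tau^{\otimes n})\le e^{nV_r(\tau^{1/2})}\le e^{-2\lambda n},\qquad\tau\in\Pi.
\end{equation}

Let $\mu$ lie in the convex hull of $\{\tau^{\otimes n}:\tau\in\Pi\}$,
and let $\omega\in\mathcal F_n$ be invariant. Following \cite{DR}, put
$$
C=e^{nr}\omega,\qquad\Delta=(\mu-C)_+,\qquad
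G=C^{1/2}(C+\Delta)^{-1/2},\qquad B=G\mu G^*,
$$
with the inverse taken on the support. Then $G$ is a contraction and
$\mu\le C+\Delta$. So $B$ is invariant, $\Tr B\le1$ and $B\le C$. With
$\bar G=(G+G^*)/2\le1$,
$$
1-\sqrt{F(B,\mu)}\le\Tr(1-\bar G)\mu\le\Tr(1-\bar G)(C+\Delta)
=\Tr(C+\Delta)-\Tr C^{1/2}(C+\Delta)^{1/2}\le\Tr\Delta.
$$
By Carath\'eodory's theorem in the space of invariant operators, $\mu$ is
a mixture of at most $(n+1)^{d^2}$ tensor powers. Subadditivity of
$\sqrt F$ and (\ref{eq:smallF}) now give
$$
\min_T\{\Tr(1-T)\mu+e^{nr}\Tr T\omega\}=1-\Tr\Delta\le(n+1)^{d^2}e^{-\lambda n},
$$
where the minimum is over invariant tests. By the minimax theorem, one
invariant test $T_n$ achieves this bound for all $\mu$ and all invariant
$\omega$, hence for all $\omega\in\mathcal F_n$. For large $n$ it is
feasible, and $\Tr T_n\omega\le e^{-nr}$. Thus
$\limsup_n\frac1n\log P_n\le-r$. \hfill$\square$

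\subsection{Proof of Theorem~\ref{thm:sanov}}\label{sec:reduction}

{\it Case (A).} Let $\mathcal F_n$ be the convex hull of $0$ and the
operators $e^{-nI(p)}\rho_{x_1}\otimes\dots\otimes\rho_{x_n}$, where $p$
is the type of $(x_1,\dots,x_n)$. Convexity of $I$ gives closure under
tensor products, and finiteness of $I$ gives an invertible element of
$\mathcal F_1$. So the family is stable. Put
$$
\tilde\omega_n=\sum_pe^{-nI(p)}\Omega_{n,p}.
$$
Then $\Sym\omega\le\tilde\omega_n$ for $\omega\in\mathcal F_n$, and
$\tilde\omega_n\in(n+1)^m\mathcal F_n$. Also
\begin{equation}\label{eq:sandwich}
e^{-o(n)}\tilde\omega_n\le\omega_n\le e^{o(n)}\tilde\omega_n.
\end{equation}
Tests may be taken invariant, so the problems for $\omega_n$ and for
$\mathcal F_n$ have the same exponent. The function (\ref{eq:Lambda}) is
upper semicontinuous, because $\varphi$ is jointly so and $\mathcal P$ is
compact. By Theorem~\ref{thm:stable} it therefore suffices to prove that
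$\Lambda_{\mathcal F}=\Lambda$.

Fix $X$ with $\|X\|=1$, and put
$a_n(p)=F((XX^*)^{\otimes n},\Omega_{n,p})$. Symmetrizing
$\Omega_{n,p}\otimes\Omega_{k,p'}$ gives the state of the pooled type, so
\begin{equation}\label{eq:super}
a_{n+k}\Big(\frac{np+kp'}{n+k}\Big)\ge a_n(p)\,a_k(p').
\end{equation}
In the expansion of $\rho_\theta^{\otimes n}$ over types, the coefficient
of $\Omega_{n,p}$ lies between $(n+1)^{-m}e^{-nD(p\|\theta)}$ and
$e^{-nD(p\|\theta)}$. The lower estimate gives
$a_n(p)\le(n+1)^me^{n\varphi(X,p)}$. Applying this at multiples of $n$ and
using (\ref{eq:super}), we get
\begin{equation}\label{eq:anp}
a_n(p)\le e^{n\varphi(X,p)}.
\end{equation}
Subadditivity of $\sqrt F$, applied to $\tilde\omega_n$, yields
$\Lambda_{\mathcal F}(X)\le\Lambda(X)$.

For the reverse inequality, let $S$ be the closure of the set of pairs
$(p,y)\in\mathcal P\times\mathbb R$ such that, for some $n$, $p$ is an
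$n$-type and $y\le H(p)+\frac1n\log a_n(p)$. By (\ref{eq:super}) and
concavity of $H$, this set is closed under midpoints. So $S$ is the
hypograph of a closed concave function. The upper estimate on the
coefficients, with subadditivity of $\sqrt F$, gives one inequality in
\begin{equation}\label{eq:G}
\log\|\rho_\theta^{1/2}X\|_1^2=\sup_{(p,y)\in S}\Big\{y+\sum_ip_i\log\theta_i\Big\},
\end{equation}
and (\ref{eq:anp}) gives the other. Up to a constant, every affine
function on $\mathcal P$ has the form $\sum_ip_i\log\theta_i$. By concave
biconjugation and (\ref{eq:phi}), $S$ is thus the hypograph of
$H+\varphi(X,\cdot)$. On the other hand
$e^{-nI(p)}\Omega_{n,p}\in\mathcal F_n$ and $I$ is continuous, so
$y\le H(p)+I(p)+\Lambda_{\mathcal F}(X)$ on $S$. Hence
$\Lambda(X)\le\Lambda_{\mathcal F}(X)$.

{\it Case (B).} Choose $L>0$ with $\rho_i\le e^L\rho_j$ for all $i,j$.
Changing one letter at a time gives
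\begin{equation}\label{eq:lip}
\Omega_{n,p}\le e^{nL|p-p'|_1}\Omega_{n,p'}.
\end{equation}
The function $\tilde I(p)=\min_{p'}\{I(p')+L|p-p'|_1\}$ is finite, convex
and $L$-Lipschitz, and $0\le\tilde I\le I$. By the second form of
(\ref{eq:phi}), $\varphi(X,\cdot)$ is $L$-Lipschitz. So $I$ and
$\tilde I$ define the same $\Lambda$.

Define $\tilde\omega_n$ with $\tilde I$. Covering $\mathcal P$ by finitely
many small closed balls, the large deviation upper bound gives
$\pi_n(p)\le e^{-n\tilde I(p)+o(n)}$ uniformly. Next, fix $\delta>0$ and a
finite $\delta$-net of $\mathcal P$. For each net point take a minimizer
$p'$ in the definition of $\tilde I$. For large $n$ the open $\delta$-ball
around $p'$ has probability at least $e^{-n(I(p')+\delta)}$. By
(\ref{eq:lip}), it follows that
$\omega_n\ge e^{-n(\tilde I(p)+\delta+3L\delta)}\Omega_{n,p}$ for every
$n$-type $p$. So (\ref{eq:sandwich}) holds. The proof of case (A) used
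nothing else about $\pi_n$, and it applies to $\tilde I$. \hfill$\square$

\section{Sampling without Replacement}

For $-1\le b<0$ the classical divergence (\ref{eq:Ib}) satisfies
\begin{equation}\label{eq:classical}
I_b(p)=\sup_\theta\Big\{D(p\|\theta)+\frac1bD(q\|\theta)\Big\}.
\end{equation}
Indeed, the part that depends on $\theta$ is
$|b|^{-1}\sum_i(q_i+bp_i)\log\theta_i$. It is unbounded above unless
$q+bp\ge0$. In the latter case it vanishes if $b=-1$, and otherwise its
supremum is approached at $\theta_p\triangleq(q+bp)/(1+b)$, the composition
of the urn after the draws. In the quantum version of
(\ref{eq:classical}), the composition becomes a function on the circle.

A \emph{curve} is a pair $(E,\theta)$, where $E\subseteq\mathbb T$ has
measure $s>0$ and $\theta(\cdot)$ is a measurable map from $E$ into a
compact set of strictly positive probability vectors. By the Wiener
Masani theorem \cite{WM}, a positive matrix function on $\mathbb T$ that
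is bounded, with bounded inverse, equals $A^*A$ almost everywhere, where
$A$ and $A^{-1}$ are bounded and holomorphic in the disc. The factor $A$
is unique up to a constant unitary on the left. Apply this to
$$
A(\zeta)^*A(\zeta)=\begin{cases}\rho_{\theta(\zeta)},&\zeta\in E,\\
1,&\zeta\notin E,\end{cases}
$$
and put
$$
\Gamma(E,\theta)\triangleq\big(A(0)^*A(0)\big)^{1/s},\qquad
J(E,\theta)\triangleq\frac1s\int_ED(q\|\theta(\zeta)).
$$
Let $h$ be the holomorphic function in the disc whose real part is the
Poisson integral of $1_E$, with $h(0)=s$. For a constant curve,
$A=\rho_\theta^{h/2}$ and so $\Gamma=\rho_\theta$. In general $\Gamma$ is
a non-commutative geometric mean of the states $\rho_{\theta(\zeta)}$, and
its trace need not be one.

\begin{thm}\label{thm:wor}
Let $b<0$, and assume (P1) or (P2). For every state $\tau$,
\begin{equation}\label{eq:wor}
Q_b(\tau)=\sup_{(E,\theta)}\Big\{D\big(\tau\|\Gamma(E,\theta)\big)+\frac1bJ(E,\theta)\Big\}.
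\end{equation}
Under (P1) it suffices to use curves with values in
$\{\theta_p:p\in\mathcal P\}$.
\end{thm}

\begin{IEEEproof}
{\it Step 1: the obstacle.} We claim that, for $X\neq0$,
\begin{equation}\label{eq:Lneg}
\Lambda(X)=\inf_\theta\Big\{\log\|\rho_\theta^{1/2}X\|_1^2-\frac1bD(q\|\theta)\Big\}.
\end{equation}
Write $\theta_i=e^{x_i}/\sum_je^{x_j}$ with $x\in\mathbb R^m$. The
expression in braces is $G(x)+k(x)$, where
$$
G(x)=\log F\Big(XX^*,\sum_ie^{x_i}\rho_i\Big),\qquad
k(x)=\Big(\frac1{|b|}-1\Big)\log\sum_ie^{x_i}-\frac{q\cdot x+H(q)}{|b|}.
$$
The function $k$ is convex since $|b|\le1$. By (\ref{eq:G}), $G$ is
convex, and its conjugate $G^*$ equals $-H-\varphi(X,\cdot)$ on
$\mathcal P$ and $\infty$ elsewhere. By (\ref{eq:classical}),
$k^*(-p)=H(p)+I_b(p)$ on $\mathcal P$. Fenchel duality,
$\inf(G+k)=\max_p\{-G^*(p)-k^*(-p)\}$, is then (\ref{eq:Lneg}).

Under (P1) the infimum is attained. For the first term in braces is at
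least $\log\min_i\theta_i-C$, and the second is at least
$-(\min_iq_i/|b|)\log\min_i\theta_i-C$, where $\min_iq_i/|b|>1$. At a
minimizer, $p=-\nabla k(x)$ lies in $\partial G(x)\subseteq\mathcal P$.
This equation says that $\theta=\theta_p$.

{\it Step 2: interpolation.} Let $E$ have measure $s>0$, and put
$\alpha=1/(1+s)$. For $Y\ne0$,
\begin{equation}\label{eq:interp}
\log\|Y\|_{2\alpha}^2=\min_Z\Big\{\int_{\mathbb T\setminus E}\log\|Z\|^2+\int_E\log\|Z\|_1^2\Big\},
\end{equation}
where $Z$ runs over bounded holomorphic matrix functions with $Z(0)=Y$. To
see this, assume $\|Y\|_{2\alpha}=1$ and write $Y=U|Y|$. Here and below,
complex powers are taken on the support. The choice
$Z=U|Y|^{\alpha(1+h)}$ makes both integrands zero. The function
$Z'=|Y|^{\alpha(1-h)}U^*$ has $\|Z'\|=1$ off $E$, $\|Z'\|_\infty=1$ on
$E$, and $\Tr Z'(0)Y=1$. For any $Z$, subharmonicity of $\log|\Tr Z'Z|$
and H\"older's inequality show that the sum of the integrals is
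non-negative.

{\it Step 3: every curve gives a lower bound.} Fix a curve, write
$\Gamma$, $J$ for its values, and let $r=Q_b(\tau)$. Given $Y\ne0$, let
$Z$ attain (\ref{eq:interp}) for $A(0)Y$, and put $X=A^{-1}Z$. This map is
bounded and holomorphic, and $X(0)=Y$. Subharmonicity of $V_r\circ X$ and
Fatou's lemma give $V_r(Y)\le\int_{\mathbb T}W_r(X)$. Off $E$ we have
$\|X\|=\|Z\|$, and on $E$ we have $\|\rho_\theta^{1/2}X\|_1=\|Z\|_1$. So by
(\ref{eq:Lneg}),
\begin{equation}\label{eq:VY}
V_r(Y)\le\log\|\Gamma^{s/2}Y\|_{2\alpha}^2+s(r-J/b).
\end{equation}

Now take the entire map $Y(z)=\Gamma^{-z/2}\tau^{(1+z)/2}$, and the
subharmonic function $u(z)=V_r(Y(z))$, which has $u(0)=0$. With
$x=\re z$,
\begin{equation}\label{eq:left}
u(z)\le\log\|Y(z)\|^2=\log\Tr\Gamma^{-x}\tau^{1+x}=xD(\tau\|\Gamma)+O(x^2).
\end{equation}
In particular $u$ is bounded above on the strip $0\le x\le s$, and $u\le0$
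on the line $x=0$. On the line $x=s$ we have
$\|\Gamma^{s/2}Y(z)\|_{2\alpha}=1$, so $u\le s(r-J/b)$ by (\ref{eq:VY}).
The three lines theorem gives $u(z)\le x(r-J/b)$ on the strip. Average $u$
over a small circle $|z|=\varrho$, using this bound for $x\ge0$ and
(\ref{eq:left}) for $x<0$:
$$
0=u(0)\le\frac\varrho\pi\big(r-J/b-D(\tau\|\Gamma)\big)+O(\varrho^2).
$$
Hence $Q_b(\tau)\ge D(\tau\|\Gamma)+J/b$.

{\it Step 4: the bounds are sharp.} Let $r<Q_b(\tau)$. By Properties 2 and
4 there is a disc $X(\cdot)$ with $X(0)=\tau^{1/2}$ and
$\int_{\mathbb T}W_r(X)=-\delta<0$. It has finitely many zeros on
$\mathbb T$, which we ignore. Let $E$ be the set where
$\Lambda(X)+r<\log\|X\|^2$. Its measure $s$ is positive, because
$\int_{\mathbb T}\log\|X\|^2\ge0$. By continuity of $\Lambda$, homogeneity
and compactness of the sphere, some finite set of vectors $\theta$
attains (\ref{eq:Lneg}) within $\delta$ at every $X\neq0$. Under (P1)
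these vectors can be taken of the form $\theta_p$. Choose $\theta(\zeta)$
measurably among them, to suit $X(\zeta)$. Then (\ref{eq:interp}), with
$Z=AX$, gives
$$
\log\|\Gamma^{s/2}\tau^{1/2}\|_{2\alpha}^2
\le\int_{\mathbb T}W_r(X)+s(\delta-r+J/b)\le s(J/b-r).
$$
The left side equals $-s\tilde D_\alpha(\tau\|\Gamma)$, where
$$
\tilde D_\alpha(\tau\|\Gamma)=\frac1{\alpha-1}\log\Tr
\Big(\Gamma^{\frac{1-\alpha}{2\alpha}}\tau\,\Gamma^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha
$$
is the sandwiched R\'enyi divergence. It increases to $D$ as
$\alpha\uparrow1$ \cite{ML}. So $r\le D(\tau\|\Gamma)+J/b$.
\end{IEEEproof}

\section{Further Results}

\subsection{Finite population correction}

Put $\sigma\triangleq\rho_q$. For a state $\tau$ and $t\in\mathbb R$,
define the probability vector
$$
p_t(i)\triangleq q_i\Tr\rho_i\,\sigma^{-(1+\ii t)/2}\,\tau\,\sigma^{-(1-\ii t)/2}.
$$
It is the law of the color reported by the square-root measurement of the
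ensemble $(q_i,\rho_i)$, applied to the state
$\sigma^{-\ii t/2}\tau\sigma^{\ii t/2}$. Let
$\chi^2(p\|q)\triangleq\sum_i(p_i-q_i)^2/q_i$. Let
$$
w(t)\triangleq\frac{\pi}{2(1+\cosh\pi t)},
$$
the probability density with characteristic function $\xi/\sinh\xi$.

\begin{thm}\label{thm:fpc}
For arbitrary fixed colors and every state $\tau$, as $b\uparrow0$,
\begin{equation}\label{eq:fpc}
Q_b(\tau)=D(\tau\|\sigma)+\frac{|b|}2\int_{\mathbb R}\chi^2(p_t\|q)\,w(t)\,dt+O(b^2).
\end{equation}
\end{thm}

\begin{IEEEproof}
For small $|b|$, (P1) holds. By Theorem~\ref{thm:wor} we may consider only
curves $\theta=q+\delta$ with $|\delta(\zeta)|_1\le4|b|$. All error terms
below are uniform over such curves, including their measure $s$.

Write $h=1+\ii t(\zeta)$ on $E$. Then $B=A\sigma^{-h/2}$ and its inverse
are bounded and holomorphic, and $B^*B=1+\Delta$, where
$$
\Delta=1_E\;\sigma^{-(1-\ii t)/2}(\rho_\theta-\sigma)\,\sigma^{-(1+\ii t)/2}=O(|b|).
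$$
Put $R=B(0)^*B(0)$. Parseval's identity for $B$ and $B^{-1}$ gives
$R\le\int(1+\Delta)$ and $R^{-1}\le\int(1+\Delta)^{-1}$. Hence
$R=1+\int_E\Delta+O(sb^2)$. Also
$\Gamma^s=\sigma^{s/2}R\sigma^{s/2}$.

In an eigenbasis of $\sigma$, with eigenvalues $\sigma_j$, the derivative
of $R\mapsto\log(\sigma^{s/2}R\sigma^{s/2})$ at $R=1$ multiplies the entry
$(j,k)$ by $\xi/\sinh\xi$, where $\xi=\frac s2\log(\sigma_j/\sigma_k)$.
Therefore
$$
\log\Gamma=\log\sigma+\int_{\mathbb R}\sigma^{\ii st'/2}
\Big(\frac1s\int_E\Delta\Big)\sigma^{-\ii st'/2}\,w(t')\,dt'+O(b^2).
$$
Let $\zeta$ be uniform on $E$, let $t=t(\zeta)$, and let $t'$ be
independent with density $w$. Expand $D(q\|q+\delta)$ to second order and
use $\sum_i\delta_i=0$. This gives
\begin{equation}\label{eq:expand}
D(\tau\|\Gamma)+\frac Jb=D(\tau\|\sigma)-\mathbb E\sum_i\frac1{q_i}
\Big\{\delta_i\big(p_{t+st'}(i)-q_i\big)+\frac{\delta_i^2}{2|b|}\Big\}+O(b^2).
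\end{equation}

For real $\xi$, apply the mean value property to $e^{\xi h}$ and to
$e^{-\xi\bar h}$, and subtract. The contributions of
$\mathbb T\setminus E$ cancel, and
$\mathbb Ee^{\ii\xi t}=\sinh(s\xi)/(s\sinh\xi)$. Since
$\mathbb Ee^{\ii\xi st'}=s\xi/\sinh(s\xi)$, the variable $t+st'$ has
density $w$, whatever the set $E$. Completing the square in
(\ref{eq:expand}) proves the upper bound in (\ref{eq:fpc}). For the lower
bound take $\delta(\zeta)=b(p_{t(\zeta)}-q)$ and let $s\to0$, using that
$p_t$ is Lipschitz in $t$.
\end{IEEEproof}

\subsection{Fidelity determines relative entropy}

The Brand\~ao Plenio axioms \cite{BP} describe a stable family that
consists of states and is closed under tracing out a factor. The separable
states are the main example. For such families the generalized quantum
Stein lemma \cite{HY,La} states that $-\frac1n\log P_n(\{\tau\},\epsilon)$
tends to
$$
D^\infty(\tau\|\mathcal F)\triangleq\lim_n\frac1n\min_{\omega\in\mathcal F_n}D(\tau^{\otimes n}\|\omega).
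$$

\begin{thm}\label{thm:BP}
Under the Brand\~ao Plenio axioms, for every state $\tau$,
$$
D^\infty(\tau\|\mathcal F)=\min_v\sup_{X\ne0}\{v(X)-\Lambda_{\mathcal F}(X)\},
$$
where $v$ runs over the psh functions on $\M$ with $v(X)\le\log\|X\|^2$
and $v(\tau^{1/2})=0$.
\end{thm}

\begin{IEEEproof}
By Theorem~\ref{thm:stable} and Property 3, only the continuity of
$\nu=e^{\Lambda_{\mathcal F}/2}$ has to be shown. Let $f\in\mathcal H_n$
with $K_fK_f^*\le\omega\in\mathcal F_n$. Tracing out $j$ factors gives
$$
\big|\Tr K_f^*(X^{\otimes(n-j)}\otimes Y^{\otimes j})\big|^2
\le F\big(\omega,(XX^*)^{\otimes(n-j)}\otimes(YY^*)^{\otimes j}\big)
\le\nu(X)^{2(n-j)}\|Y\|^{2j}.
$$
By the binomial formula, $|f(X+Y)|\le(\nu(X)+\|Y\|)^n$. Now
(\ref{eq:dual}) gives $\nu(X+Y)\le\nu(X)+\|Y\|$.
\end{IEEEproof}

Here $\Lambda_{\mathcal F}$ is itself a regularized quantity. The theorem
removes the limit over copies when that function is known, and it does not
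evaluate it for separable states.

\section{Applications and implications}

\subsection{Quantum P\'olya MaxEnt}

Let $\Pi$ be a non-empty closed feasible set of states, given for instance
by the mean values of several non-commuting observables. Under (P1) or
(P2), Theorem~\ref{thm:sanov} identifies the members of $\Pi$ that are
exponentially hardest to tell from the sample: they are the minimizers of
$Q_b$. Minimization of $Q_b$ is in this sense the counterpart of the
P\'olya MaxEnt method of \cite{GN}. No claim is made here about the state
of the sample after the test.

\subsection{Limitation of the substitution rule}

One might try to quantize (\ref{eq:classical}) by substituting the Umegaki
entropy for the first term:
$$
Q_b^{\rm sub}(\tau)\triangleq\sup_\theta\Big\{D(\tau\|\rho_\theta)+\frac1bD(q\|\theta)\Big\},\qquad b<0.
$$
This is (\ref{eq:wor}) restricted to constant curves. By operator
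monotonicity of the logarithm,
$D(\tau\|\rho_\theta)-D(\tau\|\sigma)\le\max_i\log(q_i/\theta_i)$. So for
small $|b|$ only vectors $\theta=q+O(|b|)$ improve on $\theta=q$. The
expansion (\ref{eq:expand}), with constant $\delta$, then gives
$$
Q_b^{\rm sub}(\tau)=D(\tau\|\sigma)+\frac{|b|}2\chi^2(\bar p\|q)+O(b^2),
\qquad\bar p\triangleq\int p_t\,w(t)\,dt.
$$
By Theorem~\ref{thm:fpc} and strict convexity of $\chi^2$, we have
$Q_b(\tau)>Q_b^{\rm sub}(\tau)$ for all small $|b|$ whenever $p_t$ depends
on $t$. If the colors span the Hermitian matrices, this is the case for
every $\tau$ that does not commute with $\rho_q$.

\begin{ex}
Let the urn contain equal numbers of qubits in the pure states
$(\cos\phi,\pm\sin\phi)$, where $0<\phi<\pi/4$, and put
$\lambda=\log\cot\phi$. If $\tau$ has Bloch vector $(x,y,z)$, then
$p_t(\pm)=\frac12\big(1\pm(x\cos\lambda t-y\sin\lambda t)\big)$. When a
small fraction $|b|$ of the urn is drawn without replacement,
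\begin{align*}
Q_b(\tau)&=D(\tau\|\sigma)+\frac{|b|}4\Big(x^2+y^2+(x^2-y^2)\frac{2\lambda}{\sinh2\lambda}\Big)+O(b^2),\\
Q_b^{\rm sub}(\tau)&=D(\tau\|\sigma)+\frac{|b|}2\Big(\frac{\lambda x}{\sinh\lambda}\Big)^2+O(b^2).
\end{align*}
For $x=0\ne y$ the substitution rule predicts no first order correction,
while the true one is positive. In the limit $\lambda\to0$ the colors are
orthogonal, and both corrections become the classical $|b|x^2/2$.
\end{ex}

\section{Summary}

A regular exchangeable scheme with quantum colors has its own relative
entropy, the function (\ref{eq:Q}). It is built from the colors and the
classical rate function, and it is the exact Sanov exponent. For PE
sampling with $b<0$, under (P1) or (P2), it is given by (\ref{eq:wor}),
and for small sampling fractions by (\ref{eq:fpc}). Singular colors with
$b\le-\min_iq_i$, and schemes with a non-convex rate function, are not
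covered.

\section{Notes on literature}

The classical theorem is due to Grendar and Niven \cite{GN}, and for $c=-1$
to Dembo and Zeitouni \cite{DZ}. The quantum {\it iid} case is in
\cite{HP,ON,Bj}. Stable families and the use of symmetric purifications go
back to Brand\~ao and Plenio \cite{BP}. The regularized formula for their
exponent was proved in \cite{HY,La}, and for composite {\it iid} null
hypotheses in \cite{LRT}. Other regularized formulas are in
\cite{BBH,FFF,La2}. The contribution of Theorems~\ref{thm:sanov} to
\ref{thm:BP} is the identification of the exponent, rather than the
existence of the limit.

The closest work on removing the regularization is that of Beigi, Rubboli
and Tomamichel \cite{BRT}. For families whose polar sets are closed under
tensor products, they decide when the one-copy relative entropy is already
the exponent. Their criterion involves the same rotated operators as
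$p_t$. The theorems above also give the exponent when the one-copy
expression fails. The density $w$ is familiar from \cite{SBT}.

Several ideas in the proofs are borrowed. Lemma~\ref{lem:gelfand} is a weak
form of Finski's theorem that submultiplicative norms with a continuous
Fubini Study metric are asymptotically sup-norms \cite{Fi}. Envelopes of a
minimum of two functions are the Legendre transforms of geodesics in
K\"ahler geometry \cite{DaRu}. The passage to a bosonic Fock space in
Lemma~\ref{lem:fock} is inspired by Lami's proof \cite{La}. Identity
(\ref{eq:interp}) is an instance of interpolation of families of norms
\cite{CCRSW}, and the law of $t(\zeta)$ is a result of Stein and Weiss
\cite{SW}.

\end{document}
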